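# The shortest cycles of the three-point Secant method and its n-point extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the shortest oscillations of the three-point Secant method and of its extension to $n$ points. For an arbitrary function, every cycle of finite points of the $n$-point iteration has period at least $n+2$. The cycles of period $n+2$ are exactly the Möbius images of the cycles of that period of the single map $z\mapsto z^{-2}$. This explains the golden ratio known to occur in four-cycles of the Secant method, and shows that every five-cycle of the three-point method is an image of the same five vertices of a regular 11-gon. The three-point method is the only member of the family whose shortest cycles cannot occur for a strictly monotone function. The least period of its attracting cycles is shown to be five in general and six for strictly monotone functions.

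## 1. Introduction

An iteration for solving $f(x)=0$ may fail by returning periodically to points that are not roots. For Newton's method such cycles have no particular shape, since any distinct points can be visited in any order by choosing the tangents suitably. A method with memory uses each function value in several steps, and this restricts its cycles.

For the Secant method, Garijo and Jarque (2019) proved that a real polynomial has no finite cycle of period two or three, and constructed an attracting cycle of period four. Gardini, Garijo and Jarque (2021) classified the real four-cycles and found that their cross ratio is $(-1\pm\sqrt5)/2$. These are the closest earlier results. There is also a three-cycle through infinity (Bedford and Frigge, 2018; Garijo and Jarque, 2019). Cycles through infinity are not considered here.

Tiruneh (2019) obtained a three-point method of order 1.839 by taking the slope of a chord as the independent variable. In his experiments it converged on $x^{1/3}$ and $x^5-x+1$ from points where the Secant method oscillated. As shown below, it coincides with the linear fractional interpolation method of Jarratt and Nudds (1965). It is therefore the case $n=3$ of the family studied by Larkin (1980; see also Cassel, 2020), in which $n=2$ is the Secant method.

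These experiments raise the question of how short an oscillation of the three-point method can be, and what it must look like. Section 2 answers this for every $n$, with no regularity assumption on $f$. The equations of a shortest cycle are reduced to a statement about one binary cubic form, to which the classical normal forms apply. For $n=2$ this recovers the period bound and cross ratio above. For $n\ge3$ the classification appears to be new. Section 3 shows that the bounds for $n=3$ are attained by attracting cycles of real polynomials.

## 2. Method development

Put $g=1/f$, and write $h[X]$ for the divided difference of a function $h$ on a list of nodes $X$. The following standard rule will be used repeatedly:

$$\big((x-a)h\big)[a,Y]=h[Y]. \tag{1}$$

Tiruneh's step fits a line $m=A+By$ to the chord slopes $m=(y-y_0)/(x-x_0)$ and returns $\xi=x_0-y_0/A$. Dividing $y-y_0=(x-x_0)(A+By)$ by $y$ gives

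$$A(x-\xi)g(x)=1-B(x-x_0)$$

at all three nodes. Hence $((x-\xi)g)[X]=0$. The same equation on $n\ge2$ nodes defines the *$n$-point method*:

$$x_{k+n}=\Phi(x_k,\dots,x_{k+n-1}),\qquad \Phi(X)=\frac{(xg)[X]}{g[X]}=a+\frac{g[X\setminus a]}{g[X]}\quad(a\in X). \tag{2}$$

A *cycle* is a periodic sequence of real or complex numbers, none a zero of $f$, that satisfies (2). Each step must be defined, so any $n$ consecutive terms are distinct and have $g[X]\ne0$. The *period* is the least period. Coincident nodes are treated separately in Section 2.3.

Suppose that $x_{k+N}=x_k$ with $N>n$, and that $x_0,\dots,x_{N-1}$ are distinct. Define a linear functional $\Lambda$ and polynomials $Q_j$ by

$$\Lambda(P)=(Pg)[x_0,\dots,x_{N-1}],\qquad Q_j(x)=\prod_{l=0}^{N-n-1}(x-x_{j+l}).$$

By (1), the factor $Q_j$ removes every node except the $n$ that precede $x_j$. The sequence is therefore a cycle if and only if

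$$\Lambda(Q_j)\ne0\quad\text{and}\quad\Lambda\big((x-x_j)Q_j\big)=0\qquad\text{for all }j. \tag{3}$$

The degrees in (3) depend only on $N-n$. This allows all the methods to be treated together.

**Theorem 1.** *Let $n\ge2$.*

*(a) Every cycle of the $n$-point method has period at least $n+2$.*

*(b) A complex sequence of period $n+2$ is a cycle for some function $f$ if and only if*

$$x_k=M(z_k),\qquad z_k=\zeta^{(-2)^k}, \tag{4}$$

*for a Möbius transformation $M$ and a root of unity $\zeta$. Real sequences of this kind exist for every $n$.*

*(c) Such a cycle determines the values of $g=1/f$ on it up to the changes $g\mapsto\alpha g+q$, where $\alpha\neq0$ and $q$ is a polynomial of degree at most $n-3$ (with $q=0$ if $n=2$). For a real cycle the values can be chosen real.*

*2.1 Proof of the classification*

**Periods below $n+2$.** The period $N$ is at least $n$ by definition. If $N=n$, every step uses the same set $X$, and (2) gives $g[X\setminus a]=0$ for every $a\in X$. The recurrence for divided differences then gives $g[X]=0$, which is not allowed.

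If $N=n+1$ or $N=n+2$, the points of one period are distinct. Indeed, any two lie among $n$ consecutive terms, except when $n=2$ and $N=4$. In that case $x_{k+2}-x_k=g(x_{k+1})/g[x_k,x_{k+1}]\ne0$. So (3) applies.

If $N=n+1$, the polynomial $t\mapsto\Lambda((x-t)^2)$ has degree at most two and has $N\ge3$ zeros. It vanishes identically, and so does its derivative $-2\Lambda(x-t)$. This contradicts $\Lambda(Q_j)\ne0$ and proves (a).

**Necessity of (4).** Let $N=n+2$. For vectors $w=(u,v)\in\mathbb C^2$ define the symmetric trilinear form

$$T(w,w',w'')=\Lambda\big((vx-u)(v'x-u')(v''x-u'')\big).$$

This formula is a bijection between linear functionals on polynomials of degree at most three and symmetric trilinear forms on $\mathbb C^2$. With $w_j=(x_j,1)$, condition (3) gives $T\ne0$ and

$$T(w_j,w_j,w_{j+1})=0\qquad\text{for all }j. \tag{5}$$

The cubic form $T(w,w,w)$ is nonzero and determines $T$. It has one, two or three distinct zeros on the projective line. After a linear change of coordinates it is accordingly $u^3$, $3uv^2$ or $u^3-v^3$. Write $w_j=(u_j,v_j)$ in the new coordinates and put $z_j=u_j/v_j$. Then $x_j=M(z_j)$ for a Möbius transformation $M$.

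1. For $u^3$, equation (5) reads $u_j^2u_{j+1}=0$. One of $z_0,z_1$ and one of $z_2,z_3$ must be zero. This is impossible, since these four points are distinct.

2. For $3uv^2$, it reads $v_j(2u_jv_{j+1}+v_ju_{j+1})=0$. Whenever $z_j$ is finite, $z_{j+1}=-2z_j$. Some $z_j$ is finite, so all are. Periodicity then forces all of them to be zero, which is again impossible.

3. For $u^3-v^3$, it reads $z_{j+1}=z_j^{-2}$. The points $0$ and $\infty$ form a two-cycle of this map and cannot occur. Thus $\zeta=z_0$ satisfies $\zeta^{(-2)^N-1}=1$, and (4) holds.

**Sufficiency of (4).** Let a sequence of period $N=n+2$ have the form (4). The points of one period are distinct, because they form an orbit of a map. Transporting $u^3-v^3$ by $M$ gives a form $T$ satisfying (5), and hence a functional on cubic polynomials.

Put $W(x)=\prod_{k=0}^{N-1}(x-x_k)$. The equations

$$\Lambda(x^s)=\sum_{k=0}^{N-1}\frac{x_k^s\,g(x_k)}{W'(x_k)},\qquad s=0,1,2,3, \tag{6}$$

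have rank four by Vandermonde's determinant. So there are values $g(x_k)$ that produce this functional.

It remains to check that nothing vanishes. By (5),

$$T\big(w_j,w_{j+1},(c,1)\big)=\Lambda\big((x-c)Q_j\big)=(x_j-c)\Lambda(Q_j).$$

In the normal coordinates the linear form $T(w_j,w_{j+1},\cdot)$ is $u_ju_{j+1}u-v_jv_{j+1}v$, which is not zero. Hence $\Lambda(Q_j)\ne0$, and (3) holds. If $n\ge3$, adding a constant to $g$ does not affect (6), so all $g(x_k)$ can be made nonzero. If $n=2$, then $g(x_{k+1})=(x_{k+2}-x_k)g[x_k,x_{k+1}]\ne0$ already. The sequence is thus a cycle for $f=1/g$.

For existence, take $\zeta$ of order $|(-2)^N-1|$. This order exceeds $|(-2)^d-1|$ for $0<d<N$, so the period is exactly $N$. Choosing $M$ to map the unit circle to the extended real line, with its pole off the orbit, gives a real cycle. This proves (b).

**The function values.** Suppose two independent forms $T$ satisfied (5). Some nonzero complex linear combination of them would have a cubic with zero discriminant. Cases 1 and 2 exclude this, since they use only (5) and the distinctness of the points. So $T$ is unique up to a factor.

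The kernel of (6) has dimension $N-4=n-2$. It contains the polynomials of degree at most $n-3$, and therefore equals that space. For a real cycle, the linear systems (5) and (6) are real. This proves (c). ∎

*2.2 Characteristics of the shortest cycles*

Theorem 1 can be tested on the iterates alone. By Möbius invariance, substituting $z,z^{-2},z^4,z^{-8}$ in the cross ratio gives

$$\chi_k:=\frac{(x_{k+1}-x_k)(x_{k+2}-x_{k+3})}{(x_{k+2}-x_k)(x_{k+3}-x_{k+1})}=z_k^3+z_k^{-3},\qquad\text{so}\qquad \chi_{k+1}=\chi_k^2-2. \tag{7}$$

Neither $f$ nor $n$ appears in this recurrence. Moreover, $z_k^3$ is a $J$-th root of unity, where $J=|(-2)^{n+2}-1|/3$. For $n=2,3,4,5$ this gives $J=5,11,21,43$. The case $J=5$ is the golden ratio of the Secant method.

For $n=3$ there is only one shape. Put

$$\theta_k=\frac{\pi r_k}{11},\qquad (r_0,\dots,r_4)=(1,9,4,3,5),$$

with indices read modulo five. The $r_k$ are the powers of $-2$ modulo 11.

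**Corollary 2.** *Up to a shift of the index, the five-cycles of the three-point method are exactly the finite data*

$$x_k=M(e^{2i\theta_k}),\qquad f(x_k)=\frac1{\alpha\cos2\theta_k+\beta}, \tag{8}$$

*where $M$ is a Möbius transformation and $\alpha\ne0$.*

*Proof.* Here $\zeta^{33}=1$ and $\zeta^3\ne1$. Inversion and multiplication by a cube root of unity commute with $z\mapsto z^{-2}$ and can be absorbed in $M$. The numbers $\pm r_k$ exhaust the nonzero residues modulo 11. After a shift we may therefore take $\zeta=e^{2\pi i/11}$.

When $\xi$ is not a node, the equation $\Phi(X)=\xi$ says that $g$ agrees on the three nodes with a Möbius function

$$h(x)=\gamma+\frac{\rho}{x-\xi},\qquad\rho\ne0. \tag{9}$$

This condition is invariant under Möbius changes of $x$, so we may work in the coordinate $z$. For $g_0(z)=z+1/z$ we have

$$g_0[a,b,c]=\frac1{abc},\qquad \Phi(a,b,c)=abc. \tag{10}$$

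Since $z_kz_{k+1}z_{k+2}=z_k^3=z_k^{-8}=z_{k+3}$, the function $g_0$ produces the cycle. Theorem 1(c) now gives (8). ∎

In particular, every five-cycle of every function is a Möbius image of the cycle $x_k=\cot\theta_k$ of $f=x^2+1$. Formula (10) is the three-point form of the known angle addition rule for the Secant method on this equation (see Li and Corless, 2018).

**Corollary 3.** *No cycle of period $n+2$ consists of rational numbers. A strictly monotone real function with a cycle of period $n+2$ exists if and only if $n\ne3$.*

*Proof.* The root of unity $\zeta^3$ has odd order. If $\chi_0$ in (7) is rational, this order is 1 or 3. Then $\zeta^9=1$ and the period divides three, a contradiction.

Let $n=3$ and let the data (8) be real. Label the points by $r_k$. Up to reversal, their circular order on the extended real line is $1,3,4,5,9$. The circular order of the values $f(x_k)$ is that of $\cos(2\pi r_k/11)$, namely $1,9,3,4,5$. The label 1 has different neighbours in the two orders, so $f$ is not strictly monotone.

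For $n=2$ take $f=x^{1/3}$. With $y_k=f(x_k)$, the Secant step is

$$x_{k+2}=-y_ky_{k+1}(y_k+y_{k+1}).$$

It has the cycle $y=1,s,-1,-s$, where $s=(\sqrt5-1)/2$. This is the equation on which Tiruneh observed a bounded Secant oscillation.

For $n\ge4$ take any real cycle of period $n+2$ with real $g$. Add $C(x+D)$ to $g$, where all $x_k+D>0$. By Theorem 1(c) the cycle is unchanged. For large $C$ the values of $g$ are positive and increase with $x$, so $1/g$ extends to a strictly monotone function. ∎

*2.3 Cycles with coincident nodes*

Let $n=3$, and let $f$ be real, nonzero and $C^3$ near the points concerned. With confluent divided differences, (2) is a $C^1$ map wherever $g[X]\ne0$, even when nodes coincide. Shorter periodic sequences can then occur. Call a periodic sequence *attracting* if its three multipliers, the eigenvalues of the derivative of the return map, have modulus less than one.

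**Theorem 4.** *Under these assumptions, no periodic sequence of period at most four is attracting.*

*Proof.* Write $\delta_k$ for the first-order variation of $x_k$.

If the period divides three, (2) gives $g[x_k,x_{k+1}]=0$ for all $k$. Then $(x_{k+2}-x_k)g[x_k,x_{k+1},x_{k+2}]=0$, so the sequence is a constant $c$ with $g'(c)=0\ne g''(c)$. The linearization is $\delta_{k+3}=\delta_k+\delta_{k+1}+\delta_{k+2}$, which has the multiplier $1.839\ldots$

If the period is two or four, use (3) with $N=4$. It remains valid because (1) holds for coincident nodes. The polynomial $t\mapsto\Lambda((x-t)^2)$ is nonzero and vanishes at every $x_k$, so the sequence takes only two values. Its pattern is $abab$, $aabb$ or $aaab$.

In the first two patterns, (2) gives $g'(a)=g'(b)=0$. Nodes $a,a,b$ with variations $\delta,\delta',\delta''$ produce the variation

$$\delta''+\kappa_a(\delta+\delta'),\qquad \kappa_a=\frac{g''(a)}{2g[a,a,b]}.$$

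The same holds with $a$ and $b$ exchanged. Put $\kappa=\kappa_a\kappa_b$.

In the third pattern, $g[a,b]=0$ and $g[a,a,b]=-g'(a)/(b-a)\neq0$. Nodes $a,a,b$ now produce $\delta+\delta'-g'(b)\delta''/g'(a)$. Take $x_3=b$. By symmetry of $\Phi$, there is a real $\kappa$ such that

$$\eta:=-\frac{g'(b)}{g'(a)}\delta_3=\kappa(\delta_0+\delta_1+\delta_2).$$

Then $\delta_4=\delta_1+\delta_2+\eta$, $\delta_5=\delta_2+\eta+\delta_4$ and $\delta_6=\eta+\delta_4+\delta_5$.

Composing these steps gives the characteristic polynomials $p(\lambda)=\lambda^3-e_1\lambda^2+e_2\lambda-e_3$ in Table 1. The last column is

$$\Delta=\prod_{j<l}(1-\lambda_j\lambda_l)=1-e_2+e_1e_3-e_3^2.$$

Table 1. Return maps of the cycles with coincident nodes.

| Pattern | Period | $e_1$ | $e_2$ | $e_3$ | $p(1)$ | $\Delta$ |
|---|---|---|---|---|---|---|
| $abab$ | 2 | $2+\kappa$ | $1-2\kappa$ | $\kappa$ | $-4\kappa$ | $4\kappa$ |
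| $aabb$ | 4 | $2+9\kappa$ | $1-6\kappa$ | $\kappa$ | $-16\kappa$ | $8\kappa(1+\kappa)$ |
| $aaab$ | 4 | $4+7\kappa$ | $-1-4\kappa$ | $\kappa$ | $-4(1+3\kappa)$ | $2(1+3\kappa)(1+\kappa)$ |

If all roots of a real monic cubic lie in the open unit disc, then $|e_3|<1$, $p(1)>0$ and $\Delta>0$. In every row, however, $|\kappa|<1$ implies $p(1)\Delta\le0$. ∎

## 3. Application examples

Two examples show that the bounds for the three-point method are attained by oscillations that capture an open set of starting triples.

**Theorem 5.** *The three-point method has an attracting five-cycle for some real polynomial of degree ten with ten simple real zeros. It has an attracting six-cycle for some real polynomial whose derivative is positive everywhere.*

Both proofs use the derivative of one step. Let $X$ consist of three distinct nodes, suppose $\xi=\Phi(X)$ is not a node, and let $h$ be as in (9). Differentiating $((x-\Phi)g)[X]=0$, and using that $(x-\xi)h$ is linear, gives

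$$g[X]\,\frac{\partial\Phi}{\partial x_k}=\big((x-\xi)(g-h)\big)[X,x_k].$$

Since $g-h$ vanishes on $X$ and $g[X]=\rho/\prod_l(x_l-\xi)$, it follows that

$$\frac{\partial\Phi}{\partial x_k}=\frac{(x_k-\xi)\big(g'(x_k)-h'(x_k)\big)}{g[X]\prod_{l\ne k}(x_k-x_l)}=\left(1-\frac{g'(x_k)}{h'(x_k)}\right)\prod_{l\ne k}\frac{\xi-x_l}{x_k-x_l}. \tag{11}$$

The products run over the nodes of $X$.

*3.1 An attracting cycle of period five*

Take $x_k=\cot\theta_k$ and $g(x_k)=3+2\cos2\theta_k$. This is a five-cycle by Corollary 2, and the five real slopes $g'(x_k)$ are still free.

Work in the coordinate $z=e^{2i\theta}$, where $x=\cot\theta$. If the slopes are those of $g_0$, then (10) gives $\partial\theta_j/\partial\theta_k=1$ for each of the three nodes that produce $z_j$. Now change $dg/dz$ at $z_k$ by $d_k$. Since $g[X]=1/z_j$, formula (11) changes this partial derivative by

$$\frac{d_kz_k}{W'(z_k)}(z_k-z_j)^2(z_k-z_j^{-2}),\qquad W(z)=\prod_{l=0}^4(z-z_l).$$

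The factors depending on $j$ are

$$(z_k-z_j)^2(z_k-z_j^{-2})=-8ie^{3i\theta_k}S_{kj},\qquad S_{kj}=\sin^2(\theta_k-\theta_j)\sin(\theta_k+2\theta_j).$$

The variations of the angles therefore satisfy

$$\delta_j=\sum_{k=j-3}^{j-1}(1+\varepsilon_kS_{kj})\,\delta_k. \tag{12}$$

Here $\varepsilon_k$ is a nonconstant affine function of the real slope $g'(x_k)$. It is real because the coefficients in (12) are real, so it can be given any real value. Choose

$$\varepsilon_0=-1/S_{03},\quad\varepsilon_1=-1/S_{13},\quad\varepsilon_2=-9,\quad\varepsilon_3=20,\quad\varepsilon_4=-1/S_{45}.$$

Table 2. The coefficients $1+\varepsilon_kS_{kj}$, to within $10^{-5}$. The zeros are exact.

| $k$ | $j=k+1$ | $j=k+2$ | $j=k+3$ |
|---|---|---|---|
| 0 | 2.62349 | −0.16140 | 0 |
| 1 | −0.08816 | 0 | 0.29833 |
| 2 | 0.79874 | 1.53988 | −4.08809 |
| 3 | −2.16051 | 6.78635 | −4.52053 |
| 4 | 0 | 0.69028 | 1.05701 |

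Five steps of (12) give the following, with an error below $0.01$ in each coefficient:

$$\delta_3=0.799\,\delta_2,\qquad\delta_4=0.298\,\delta_1-0.186\,\delta_2,\qquad\delta_5=1.332\,\delta_2,$$

$$\delta_6=0.206\,\delta_1-0.243\,\delta_2,\qquad\delta_7=0.297\,\delta_1-0.390\,\delta_2.$$

The variable $\delta_0$ does not occur, so one multiplier is zero. The other two belong to the map $(\delta_1,\delta_2)\mapsto(\delta_6,\delta_7)$, whose maximum norm is below $0.71$. The cycle is attracting.

Let $H$ be the Hermite polynomial of degree at most nine with the chosen values and slopes of $1/g$, and put

$$f(x)=H(x)-C\prod_{k=0}^4(x-x_k)^2.$$

This has the same cycle and multipliers for every $C$. It is positive at the five nodes. For large $C$ it is negative at the midpoints between neighbouring nodes and near $\pm\infty$. It therefore has ten simple real zeros.

*3.2 An attracting cycle of period six for an increasing function*

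Let $f$ be a smooth odd function with $f'>0$ such that

$$\frac1{f(x)}=\frac{382200}{x+70}-2113\qquad(4\le x\le71).$$

Such a function exists because the right side is positive and has negative derivative on this interval. Table 3 verifies three steps of the cycle

$$70,\ 21,\ 5,\ -70,\ -21,\ -5.$$

The other three follow from oddness.

Table 3. Three steps of the six-cycle. The next point is the pole of $h$.

| Nodes | Values of $g$ | Interpolant $h$ |
|---|---|---|
| $70,\ 21,\ 5$ | $617,\ 2087,\ 2983$ | $-2113+382200/(x+70)$ |
| $21,\ 5,\ -70$ | $2087,\ 2983,\ -617$ | $631+61152/(x+21)$ |
| $5,\ -70,\ -21$ | $2983,\ -617,\ -2087$ | $-137+31200/(x+5)$ |

By (11), the variations of the points satisfy

$$\delta_3=0,\qquad\delta_4=\frac{49}{169}\delta_1+\frac{2401}{5625}\delta_2,\qquad\delta_5=\frac{1408}{3375}\delta_2+\frac{375}{1183}\delta_4.$$

The map $(\delta_0,\delta_1,\delta_2)\mapsto(\delta_3,\delta_4,\delta_5)$ has maximum norm below $3/4$. The next three steps have the same matrix, so the cycle is attracting.

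An attracting cycle with distinct nodes persists under small $C^1$ changes of $f$. By Weierstrass' theorem, choose a polynomial $q$ and a number $\eta>0$ such that $q^2+\eta$ is uniformly close to $f'$ on $[-71,71]$. The polynomial $\int_0^x(q(t)^2+\eta)\,dt$ then has positive derivative everywhere and an attracting six-cycle. This completes the proof of Theorem 5. ∎

Together with Corollary 3, Table 3 also shows that six is the least period of a cycle of rational numbers for the three-point method.

## 4. Conclusion

The shortest finite cycles of the $n$-point Secant method have period $n+2$. Whatever the function, they are Möbius images of periodic orbits of $z\mapsto z^{-2}$. The golden ratio of the Secant method and the regular 11-gon of the three-point method are the first two cases.

The results give a precise form to the resistance to oscillation that Tiruneh observed. The three-point method has no finite attracting oscillation of period below five, even when nodes coincide. It is also the only method of the family for which strict monotonicity raises the least period. It can nevertheless be trapped with period five by a polynomial having only real zeros, and with period six by an increasing polynomial. Whether real cycles of period $n+2$ can be attracting for every $n\ge4$ is not decided here.
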